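# Instance-Optimal Policy Optimization with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Policy Optimization (PO), a trajectory collected with one policy carries information about the others. Metelli et al. (2021) called this *mediator feedback* and left open how much it is worth on a given problem. We answer this question, up to logarithmic factors, for every finite policy space, every environment, and every number of rounds. We introduce the *verification cost* of an instance, which is the regret needed to check that a given optimal policy is optimal. It is a local minimax lower bound, even for an agent that is told the dynamics and the mean returns. We then give an algorithm, VERIST, that matches this bound using only likelihood ratios between policies. The comparison is with a copy of the instance whose returns are noisy bits, and we prove that some such noise is necessary. We also determine when constant regret is possible, apart from a boundary case, and extend the guarantees to compact policy spaces.

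## 1 Introduction

Policy Optimization (PO) searches a parametric space for a policy with high expected return. When it is performed online, every episode spent on a poor policy adds to the regret. Treating the policies as bandit arms wastes information. Although the dynamics are unknown, the ratio between the probabilities that two policies assign to a trajectory is known. Papini et al. (2019) exploited this fact through importance sampling. Metelli et al. (2021) named the structure *mediator feedback* and proved constant regret when all pairwise Rényi divergences between trajectory distributions are finite.

Several questions remained open in that work. Its upper bounds involve Rényi divergences, whereas its lower bounds involve KL divergences and concern particular two-policy problems. When only some divergences are finite, its guarantee falls back to the bandit rate. Its algorithms need the divergences, which depend on the unknown dynamics. Finally, it was unclear whether trajectory-level importance sampling, with its curse of horizon, is the right tool.

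Eldowa et al. (2024) later obtained bounds in terms of the $\chi^2$-capacity of the policy space. That quantity describes the whole space, so it does not reflect which policies are nearly optimal or which ones provide information cheaply.

In this work, we show that *learning under mediator feedback is almost as cheap as verifying*. Consider an agent that is told the instance and only has to guard against alternatives that its data cannot exclude. Call its best achievable regret $\mathfrak R_n$. Our main result (Theorem 2) is a single algorithm that, for any $K$ policies and any instance $I$, satisfies

$$
\mathbb E R(n)\le C_\xi\,\big(1+\mathfrak R_n(I^\xi)\big)\,\log n\,\log(Kn).
$$

Here $I^\xi$ is $I$ with each return randomly rounded to a bit and flipped with probability $\xi$. The noise level is arbitrarily small, and $C_\xi$ is polynomial in $1/\xi$. The algorithm assumes no bound on any divergence and builds no model. Its overhead does not depend on the states, the actions, or the trajectory length.

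Section 2 gives the background. Section 3 defines the verification cost and states the lower bounds. Section 4 shows how to learn a behavior policy from likelihood ratios, and Section 5 presents the algorithm and its guarantees. Section 6 gives an example, Section 7 reviews related work, and Section 8 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Markov Decision Processes and Policy Optimization.** A policy $\pi_\theta$, $\theta\in\Theta$, generates a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Its law has density

$$
p_\theta(\tau)=\prod_{h=0}^{H-1}\pi_\theta(a_h\mid s_h)
$$

with respect to a measure $\nu$ that collects the initial distribution, the transitions, and a reference measure on actions. The agent knows the functions $p_\theta$ but not $\nu$.

The return $Y\in[0,1]$ has an arbitrary unknown conditional law given $\tau$, with mean $r(\tau)$. We write $\ell=1-r$. An *instance* $I$ consists of $\nu$ and this conditional law.

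Our upper bounds use only this factorization. They therefore also cover partially observable environments, parameter-based PO, and contextual bandits in which the agent plays policies from a given class. Unless stated otherwise, $K=|\Theta|<\infty$.

**Mathematical Background.** We write $\langle f,g\rangle=\int fg\,d\nu$ and $d_2(p\|q)=\int p^2/q\,d\nu\in[1,\infty]$. Let $\mathcal Q$ be the set of mixtures of the $p_\theta$. To execute a mixture means to draw a policy from its weights and run it.

Let $J(\theta)=\langle p_\theta,r\rangle$. Fix an optimal $\theta^*$, with density $p_*$ and value $J^*$. The gap of a mixture is $\Delta(p)=J^*-\langle p,r\rangle$, and $\Delta(\theta)=\Delta(p_\theta)$. We set $\Delta_{\min}=\min_{\theta\ne\theta^*}\Delta(\theta)$. The letter $C$ denotes universal constants.

## 3 Online Policy Optimization and Verification

In round $t$, the agent selects $\theta_t\in\Theta$, possibly at random, and observes $(\tau_t,Y_t)$. Its regret is $R(n)=\sum_{t\le n}\Delta(\theta_t)$.

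An algorithm that always plays $\theta^*$ has no regret, so an instance-dependent benchmark must demand some robustness. We demand it only against instances that the algorithm cannot distinguish from the true one. Let $\mathbb P_I^t$ be the law of the first $t$ rounds.

**Definition 1.** The *local minimax regret* of $I$ is

$$
\mathfrak R_n(I)=\inf_{\text{algorithms}}\ \max_{t\le n}\ \sup\Big\{\mathbb E_{I'}R(t):\ D_{\rm KL}(\mathbb P_I^t\,\|\,\mathbb P_{I'}^t)\le\tfrac1{32}\Big\}.
$$

The supremum is over instances $I'$ with Bernoulli returns and the same $\nu$ as $I$. The algorithm may depend on $I$.

In particular, $\mathfrak R_n(I)$ is at most the usual minimax regret of an agent that knows the dynamics.

Fix $\xi\in(0,1/4]$. The instance $I^\xi$ has the same $\nu$ as $I$ and Bernoulli returns with mean $\xi+(1-2\xi)r(\tau)$. Its gaps are those of $I$ multiplied by $1-2\xi$.

Call a function $u$ on trajectories *admissible* if $-\xi/2\le r+u\le1+\xi/2$.

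**Definition 2.** A mixture $q$ is a *$(t,\rho)$-certificate* if $\Delta(q)\le\rho$ and, for every admissible $u$,

$$
t\,\langle q,u^2\rangle\le\frac{\xi}{100}
\quad\Longrightarrow\quad
\langle p-p_*,u\rangle\le\Delta(p)+\rho\ \ \text{ for all }p\in\mathcal Q. \tag{1}
$$

Let $\rho_t$ be the infimum of the $\rho$ for which such a $q$ exists. The *verification cost* is $\Gamma_n=\max_{t\le n}t\rho_t$.

Condition (1) says that $\theta^*$ remains $\rho$-optimal under every change of the returns that $t$ episodes of $q$ would fail to detect. It is a finite-time form of the program of Graves and Lai (1997).

### 3.1 Regret Lower Bounds

**Theorem 1.** *For every policy space, instance, and $n$, we have $\mathfrak R_n(I^\xi)\ge\xi\,\Gamma_n/34$.*

No algorithm can compete with the noiseless benchmark, and the price of small noise must be polynomial in $1/\xi$.

**Proposition 1.** *Let $1/\xi\ge4$ be an integer and $n=\xi^{-2}$. There is a two-policy problem with known dynamics in which every algorithm has expected regret $\Omega(1/\xi)$ on some instance $I$ with $\mathfrak R_n(I^\xi)=O(1)$.*

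The alternatives in Theorem 1 have returns that depend on the whole trajectory. With continuous states, ordinary MDPs can imitate them.

**Proposition 2.** *Suppose the state space is Euclidean, the initial and transition distributions have Lebesgue densities, and the returns are Bernoulli. Fix an algorithm, a number of rounds, and $\beta>0$. There is an MDP with deterministic rewards $\mathcal R(s,a)$, obtained by displacing each sampled state by at most $\beta$, with the following property. Every $J(\theta)$, the expected regret, and the law of the selected policies (in total variation) change by at most $\beta$.*

Thus, under such dynamics, every algorithm suffers nearly the regret of Theorem 1 on a genuine MDP on which it behaves much as it does on $I^\xi$. When $\Gamma_n$ is exponential in $H$, the Markov property alone cannot remove this curse of horizon.

## 4 Learning a Behavior Policy with Importance Sampling

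A certificate depends on $\nu$ and $r$, so the agent cannot compute one. This section gives a procedure that performs as well as a certificate without identifying it. We set

$$
\zeta=\xi/4,\qquad \eta=\zeta^2/700,\qquad \iota=\log(7Kn^2).
$$

**Smoothly Truncated Weights.** Define

$$
\psi(z)=\frac z{1+z},\qquad \phi(z)=z-\psi(z)=\frac{z^2}{1+z}.
$$

Suppose we compare mixtures $p$ and $b$ using samples from a mixture $q\ge b/2$ whose support contains that of $p$. Put $f=p-b$ and $z=f/(Bq)$, where $B\ge8$. Then

$$
B\,\mathbb E\big[\psi(z)(1-Y)\big]=\Delta(p)-\Delta(b)-\int\ell\,\frac{f^2}{Bq+f}\,d\nu. \tag{2}
$$

The bias in (2) is quadratic in $f$ where $q$ covers $p$, and linear where it does not. It is always finite, and it takes the place of both the KL and the Rényi divergence. Lemma 3 shows that a certificate controls it.

**Auditor and Designer.** Algorithm 1 runs two exponential-weights learners over a family of mixtures $(v_\theta)$. The *auditor* $\alpha_t$ favors those that are good or poorly covered. The *designer* $\sigma_t$ is rewarded for covering the trajectories responsible for the auditor's bias.

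> **Algorithm 1: TRIAL**
>
> **Input:** mixtures $(v_\theta)_{\theta\in\Theta}$, truncation $B\ge8$, scale $\epsilon\in(0,1]$.
>
> Set $T=\lceil B\iota/(\eta^2\epsilon)\rceil$, and let $\alpha_1,\sigma_1$ be uniform on $\Theta$. For $t=1,\dots,T$:
>
> 1. Set $b_t=\sum_\theta\alpha_t(\theta)v_\theta$ and $q_t=\frac12b_t+\frac12\sum_\theta\sigma_t(\theta)v_\theta$.
> 2. Execute $q_t$, observe $(\tau_t,Y_t)$, and set $y_t=1-Y_t+\zeta$.
> 3. Evaluate $x_{t,\theta}=\dfrac{v_\theta}{Bq_t}$ and $z_{t,\theta}=\dfrac{v_\theta-b_t}{Bq_t}$ at $\tau_t$.
> 4. Set $\omega_t=y_t\sum_\theta\alpha_t(\theta)\phi(z_{t,\theta})$ and $g_{t,\theta}=\frac15B\omega_t\min\{1,x_{t,\theta}\}$.
> 5. Update $\alpha_{t+1}(\theta)\propto\alpha_t(\theta)e^{-\eta\psi(z_{t,\theta})y_t}$ and $\sigma_{t+1}(\theta)\propto\sigma_t(\theta)e^{g_{t,\theta}}$.
>
> Compute $S_\theta=\frac BT\sum_t\psi(z_{t,\theta})y_t$ and $\widehat\Delta_\theta=\frac BT\sum_t\psi(z_{t,\theta})(1-Y_t)$.
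>
> The trial *passes* if $\min_\theta S_\theta\ge-\zeta\epsilon/20$.

**Lemma 1.** *With probability at least $1-7Ke^{-\iota}$, the following hold whenever $v_{\theta^*}=p_*$ and $\Delta(v_\theta)\le2\epsilon$ for all $\theta$.*

*(a) If the trial passes, then for every $\theta$,*

$$
\Delta(v_\theta)>\epsilon/2\ \Longrightarrow\ \widehat\Delta_\theta>\zeta\epsilon/3\ \Longrightarrow\ \Delta(v_\theta)\ge\zeta\epsilon/4.
$$

*(b) Let $q$ be an $(N,\eta\epsilon)$-certificate with $N\epsilon\ge1$. Suppose that $(q+p_*)/2\le\sum_\theta a_\theta v_\theta$ pointwise, where $a_\theta\ge0$ and $\sum_\theta a_\theta\le2$. If $B\ge72000\,N\epsilon/(\xi\eta^3)$, then the trial passes.*

## 5 An Instance-Optimal Algorithm

VERIST (VERification-cost policy optimization via Importance Sampling with Truncation) runs trials at decreasing scales. It never discards a policy, because a suboptimal policy may be the cheapest source of information. Instead, it *dilutes* the policy with a good one until the resulting mixture is nearly optimal.

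> **Algorithm 2: VERIST**
>
> **Input:** number of rounds $n$, noise level $\xi$.
>
> Set $w_\theta=1$ for all $\theta$. For $\epsilon=1,\frac12,\frac14,\dots$, until $n$ rounds have elapsed:
>
> 1. Pick $\bar\theta\in\arg\max_\theta w_\theta$ and set $v_\theta=w_\theta p_\theta+(1-w_\theta)p_{\bar\theta}$.
> 2. Run TRIAL$(v,B,\epsilon)$ for $B=8,16,32,\dots$ until a trial passes.
> 3. Halve $w_\theta$ for each $\theta$ with $w_\theta<1$ or with $\widehat\Delta_\theta>\zeta\epsilon/3$ in that trial.

**Finite Parameter Space.** Each round needs $K$ likelihood evaluations and $O(K)$ further operations.

**Theorem 2.** *For every finite policy space, every instance $I$, and every $n\ge2$, VERIST satisfies*

$$
\mathbb E R(n)\le C\xi^{-13}\min_{m\ge1}\,(1+\Gamma_m)\Big(\log(2m)\log(Kn)+\frac nm\Big).
$$

*In particular,*

$$
\mathbb E R(n)\le C\xi^{-14}\big(1+\mathfrak R_n(I^\xi)\big)\log n\,\log(Kn).
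$$

Explicit regret bounds follow by exhibiting certificates. The algorithm does not need to know them.

**Corollary 1.** *(a) For all $n$,*

$$
\Gamma_n\le\sup_{\theta\ne\theta^*}\frac{d_2(p_\theta\|p_*)-1}{\Delta(\theta)}.
$$

*(b) Let $\Lambda(\epsilon)$ be the minimum of $\sum_\theta m_\theta(\Delta(\theta)+\epsilon)$ over $m_\theta\ge0$ subject to*

$$
\sum_{\theta'}\frac{m_{\theta'}}{d_2(p_\theta\|p_{\theta'})}\ge\big(\max\{\Delta(\theta),\Delta_{\min}\}+\epsilon\big)^{-2}\quad\text{for all }\theta.
$$

*Then $\Gamma_n\le\sup_{\epsilon>0}\min\{n\epsilon,\Lambda(\epsilon)\}$. In particular, $\Gamma_n\le K/\Delta_{\min}$.*

Part (a) involves only divergences to the optimal policy. It also has a maximum over policies where the bounds of Metelli et al. have a sum. Part (b) gives the link to graph feedback that they anticipated, with edge weights $1/d_2$ and infinite divergences allowed.

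**Constant Regret.** Let

$$
J^+(\theta)=1-\int_{\{p_*>0\}}p_\theta\,\ell\,d\nu.
$$

This is the value that $\theta$ would have if every trajectory that $\theta^*$ cannot produce had return one.

**Theorem 3.** *(a) There is an anytime variant of VERIST such that, on every instance and for all $n\ge2$,*

$$
\mathbb ER(n)\le C\xi^{-13}(1+\Gamma_n)\log^2n\,\log(Kn).
$$

*If $J^+(\theta)<J^*$ for all $\theta\ne\theta^*$, it also satisfies $\sup_n\mathbb ER(n)<\infty$.*

*(b) Suppose that $\theta^*$ is unique and $J^+(\theta)>J^*$ for some $\theta$. Any algorithm whose expected regret is $O(n^{1-c})$ on each instance with the same dynamics, for some $c>0$, has $\mathbb ER(n)=\Omega(\log n)$.*

For example, when the optimum is unique, absolute continuity of all policies with respect to $p_*$ suffices for constant regret. No KL or Rényi divergence has to be finite.

**Compact Parameter Space.** Theorem 1 and Corollary 1(a) do not use finiteness of $\Theta$, and the upper bound extends by discretization.

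**Corollary 2.** *Let $\Theta=[0,1]^d$. Suppose $\|p_\theta-p_{\theta'}\|_{L^1(\nu)}\le L\|\theta-\theta'\|_\infty$ for a known $L\ge1$. Then VERIST on a grid satisfies*

$$
\mathbb ER(n)\le C\xi^{-14}(1+\Gamma_n)\,d\,\log n\,\log(Ln/\xi).
$$

If the action distributions are $L_0$-Lipschitz in $L^1$, uniformly in the state, the hypothesis holds with $L=HL_0$ under any dynamics. If moreover $d_2(p_\theta\|p_*)-1=O(\Delta(\theta))$, the regret is polylogarithmic in $n$.

## 6 An Illustrative Problem

Let $k\ge256$, $a=k^{-1/2}$, and $g=k^{-1/4}$. The trajectories are $\circ,\bullet,1,\dots,k$. Their mean returns are $r(\circ)=\frac12$, $r(\bullet)=\frac34-2g$, and $r(i)=\frac14$. There are three kinds of policy:

- the optimal policy $p_*=\delta_\circ$;
- $k$ variants $p_i=(1-a)\delta_\circ+a\delta_i$, each with gap $a/4$;
- a scout $p_{\rm s}=\frac12\delta_\bullet+\frac12\mathrm{Unif}\{1,\dots,k\}$, with the much larger gap $g$.

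Define $q$ by $tq=jp_{\rm s}+(t-j)p_*$, where $j=\min\{t/2,k\}$. Then $t\Delta(q)\le k^{3/4}$. Let $u$ be admissible and satisfy the premise of (1).

If $t\le2k$, then $t\langle p_i-p_*,r+u\rangle\le2at\le k^{3/4}$. Cauchy–Schwarz also gives $t\langle p_{\rm s}-p_*,u\rangle\le\sqrt k$.

If $t>2k$, then $|u(\circ)|$ and $|\langle p_{\rm s},u\rangle|$ are at most $a/20$, and $|u(i)|\le\sqrt2/20$. So $p_*$ remains optimal under $r+u$.

Hence $\Gamma_n\le k^{3/4}$ for all $n$. In comparison, the uniform prior on the variants shows that the $\chi^2$-capacity is at least $a(k-1)$. The gap-dependent bound of Eldowa et al. is therefore $\Omega(k)$, as is the bandit bound. The saving comes from continuing to play the scout after it is known to be suboptimal.

## 7 Related Works

**Mediator Feedback and Expert Advice.** Sharing observations among similar experts goes back to Exp4 (Auer et al. 2002) and to McMahan and Streeter (2009). For a policy set of capacity $\mathcal C$, Eldowa et al. (2024) prove bounds of order $\sqrt{\mathcal Cn\log K}$ and $\mathcal C\log n\log(Kn)/\Delta_{\min}$, with worst-case lower bounds for particular families. Poiani et al. (2023) study asymptotically optimal identification of the best arm when arms are sampled through mediators.

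**Instance Optimality.** The asymptotic theory (Graves and Lai 1997; Combes et al. 2017; Dong and Ma 2023) identifies the coefficient of $\log n$. That coefficient is zero throughout the constant-regret regime, however large the constant is. Theorem 3 is in the spirit of this theory and of Lattimore and Munos (2014).

Finite-time allocation programs were developed for known observation structures by Wu et al. (2015) and Wagenmaker et al. (2021), whose phased approach we follow. Li et al. (2022) obtain instance-optimal PAC guarantees for contextual bandits. Our $\rho_t$ resembles the constrained decision-estimation coefficient of Foster et al. (2023), evaluated at the true model. Wagenmaker and Foster (2023) show that, in general, learning the optimal allocation has its own complexity. Theorem 2 shows that, against our benchmark, mediator feedback reduces this overhead to logarithmic factors.

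**Provably Efficient PO.** Jia et al. (2023) and Li et al. (2026) study the worst-case sample complexity of deterministic policy classes over all MDPs. Their algorithms exploit repeated visits to states. This can beat trajectory-level methods when the state space is discrete, a case that Proposition 2 excludes.

**Sources of Techniques.** The auditor is Exp4 with centered weights. The map $\psi$ is a form of implicit exploration (Kocák et al. 2014). Learning allocations through a game appears in Degenne et al. (2019). The designer adapts the learn-or-cover idea that Gupta et al. (2021) used for online set cover. Proposition 2 is in the spirit of Robins and Ritov (1997).

## 8 Discussion and Conclusions

Under mediator feedback, likelihood ratios suffice to match, up to logarithmic factors, an agent that knows the instance and only has to verify it. The difficulty of an instance is governed by how well its nearly optimal mixtures cover the competing policies.

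The result has limits. Optimality is in the local minimax sense, relative to $I^\xi$, and among agents that play policies in $\Theta$. The constants are far too large for practical use, and the best exponent of $1/\xi$ is unknown. The running time is linear in $K$, hence exponential in the dimension of a compact space. Whether an optimization oracle suffices for the same guarantee remains open, as does the boundary case $\max_{\theta\ne\theta^*}J^+(\theta)=J^*$ of Theorem 3.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Combes, Magureanu, Proutiere (2017). Minimal exploration in structured stochastic bandits. *NeurIPS.*
- Degenne, Koolen, Ménard (2019). Non-asymptotic pure exploration by solving games. *NeurIPS.*
- Dong, Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR.*
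- Eldowa, Cesa-Bianchi, Metelli, Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT.*
- Graves, Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Gupta, Kehne, Levin (2021). Random order online set cover is as easy as offline. *FOCS.*
- Jia, Li, Rakhlin, Sekhari, Srebro (2023). When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.
- Kocák, Neu, Valko, Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS.*
- Lattimore, Munos (2014). Bounded regret for finite-armed structured bandits. *NeurIPS.*
- Li, Liang, Shan, Wang, Chen, Xin (2026). When is online policy learning sample-efficient? arXiv:2612.24588.
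- Li, Ratliff, Nassif, Jamieson, Jain (2022). Instance-optimal PAC algorithms for contextual bandits. *NeurIPS.*
- McMahan, Streeter (2009). Tighter bounds for multi-armed bandits with expert advice. *COLT.*
- Metelli, Papini, D'Oro, Restelli (2021). Policy optimization as online learning with mediator feedback. *AAAI*; arXiv:2012.08225.
- Papini, Metelli, Lupo, Restelli (2019). Optimistic policy optimization via multiple importance sampling. *ICML.*
- Poiani, Metelli, Restelli (2023). Pure exploration under mediators' feedback. arXiv:2308.15552.
- Robins, Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Wagenmaker, Foster (2023). Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT.*
- Wagenmaker, Katz-Samuels, Jamieson (2021). Experimental design for regret minimization in linear bandits. *AISTATS.*
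- Wu, György, Szepesvári (2015). Online learning with Gaussian payoffs and side observations. *NeurIPS.*

## Index of the Appendix

- Appendix A proves two key lemmas on the truncated estimator.
- Appendix B proves the results of Sections 3, 4, and 5.

## A Key Lemmas on Truncated Estimation

Consider one trial, and let $\mathbb E_t$ denote expectation given the past before its round $t$. Define

$$
A=\frac1T\sum_t\Delta(b_t),\qquad
F=\frac BT\sum_t\mathbb E_t\omega_t,
$$

$$
M_\theta=\frac BT\sum_t\mathbb E_t[\phi(z_{t,\theta})y_t],\qquad
G_\theta=\frac BT\sum_t\mathbb E_tg_{t,\theta}.
$$

Define $M'_\theta$ like $M_\theta$, with $1-Y_t$ in place of $y_t$. All these quantities are nonnegative, and $M'_\theta\le M_\theta/(1+\zeta)$.

Since $q_t\ge b_t/2$, we have $z_{t,\theta}\ge-2/B\ge-1/4$. Hence $|\psi(z_{t,\theta})|\le1$ and $\phi(z_{t,\theta})\le|z_{t,\theta}|$. Also $y_t\le17/16$ and $\sum_\theta\alpha_t(\theta)|v_\theta-b_t|\le2b_t$. It follows that

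$$
\omega_t\le\frac{4y_t}B,\qquad 0\le g_{t,\theta}\le1,\qquad
\big(\psi(z_{t,\theta})y_t\big)^2\le2\phi(z_{t,\theta})y_t. \tag{3}
$$

**Lemma 2.** *With probability at least $1-7Ke^{-\iota}$, for all $\theta$,*

$$
|S_\theta-(\Delta(v_\theta)-A-M_\theta)|\le2\eta M_\theta+\eta\epsilon, \tag{4}
$$

$$
|\widehat\Delta_\theta-(\Delta(v_\theta)-A-M'_\theta)|\le2\eta M_\theta+\eta\epsilon, \tag{5}
$$

$$
-S_\theta\le(1+2\eta)F+\eta\epsilon, \tag{6}
$$

$$
G_\theta\le2F+\epsilon. \tag{7}
$$

*Proof.* We repeatedly apply Markov's inequality to nonnegative supermartingales, and use $B\iota/T\le\eta^2\epsilon$.

Write $X_{t,\theta}=\psi(z_{t,\theta})y_t$. Since $\alpha_t$ has full support, $v_\theta$ and $b_t$ vanish wherever $q_t$ does. Using $\psi(z)=z-\phi(z)$ and $\int(v_\theta-b_t)\,d\nu=0$,

$$
B\,\mathbb E_tX_{t,\theta}=\Delta(v_\theta)-\Delta(b_t)-B\,\mathbb E_t[\phi(z_{t,\theta})y_t].
$$

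The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$
\mathbb E_te^{\pm\eta X_{t,\theta}}\le\exp\big(\pm\eta\mathbb E_tX_{t,\theta}+\eta^2\mathbb E_tX_{t,\theta}^2\big).
$$

So, except with probability $2e^{-\iota}$,

$$
\Big|\sum_t(X_{t,\theta}-\mathbb E_tX_{t,\theta})\Big|\le\eta\sum_t\mathbb E_tX_{t,\theta}^2+\frac\iota\eta.
$$

Multiplying by $B/T$ and using (3) proves (4). The same argument proves (5), since $0\le1-Y_t\le y_t$. The total failure probability so far is $4Ke^{-\iota}$.

For (6), let $W_t=\frac1K\sum_\theta\exp(-\eta\sum_{s\le t}X_{s,\theta})$. Because $\sum_\theta\alpha_t(\theta)z_{t,\theta}=0$, we have $\sum_\theta\alpha_t(\theta)X_{t,\theta}=-\omega_t$. Therefore

$$
\mathbb E_t[W_t/W_{t-1}]\le1+\eta(1+2\eta)\,\mathbb E_t\omega_t.
$$

Except with probability $Ke^{-\iota}$, it follows that $\log(KW_T)\le\eta(1+2\eta)\sum_t\mathbb E_t\omega_t+\iota$. This gives (6).

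For (7), note that $\sum_\theta\sigma_t(\theta)x_{t,\theta}\le2/B$, and that $e^g\le1+2g$ on $[0,1]$. Hence $\sum_\theta\sigma_t(\theta)e^{g_{t,\theta}}\le1+\omega_t$. The same potential argument gives $\sum_tg_{t,\theta}\le\sum_t\mathbb E_t\omega_t+\iota$ for all $\theta$, except with probability $Ke^{-\iota}$.

Finally, $e^{-g}\le1-g/2$ on $[0,1]$. This gives $\sum_t\mathbb E_tg_{t,\theta}\le2\sum_tg_{t,\theta}+2\iota$ for all $\theta$, except with probability $Ke^{-\iota}$. Thus $G_\theta\le2F+4\eta^2\epsilon$. ∎

The next lemma shows that, where the behavior policy dominates a certificate, the bias uses up only a fraction of the gap.

**Lemma 3.** *Let $q$ be an $(N,\eta\epsilon)$-certificate with $N\epsilon\ge1$. Put $q^\circ=(q+p_*)/2$ and $\gamma=1200N\epsilon/(\xi\eta^2)$. Let $p,b\in\mathcal Q$ have gaps at most $2\epsilon$, and put $f=p-b$. Let $Q\ge Bb/2$ be a function, where $B\ge6/(\xi\eta)$, and let $\mathcal E=\{Q>0,\ Q\ge\gamma q^\circ\}$. Then*

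$$
\int_{\mathcal E}(\ell+\zeta)\frac{f^2}{Q+f}\,d\nu\le(1-\zeta/2)\,\Delta(p)+5\eta\epsilon.
$$

*Proof.* Let $D=\int_{\mathcal E}(\ell+2\zeta)f^2/(Q+f)\,d\nu$. It is finite because $f^2/(Q+f)\le|f|$. Since $\ell+\zeta\le(1-\zeta/2)(\ell+2\zeta)$, it suffices to show that $D\le\Delta(p)+5\eta\epsilon$.

Assume $D>0$. Put $c=\min\{1,3\epsilon/D\}$, $\kappa=2\zeta\eta$, and

$$
u=c\,\mathbf 1_{\mathcal E}\,(\ell+2\zeta)\frac f{Q+f}.
$$

Then $\langle f,u\rangle=\min\{D,3\epsilon\}$. On $\mathcal E$ we have $f/Q\ge-2/B$, $Q/(Q+f)\le4/3$, and $\ell+2\zeta\le9/8$. Thus

$$
-\kappa\le-3/B\le u\le\ell+2\zeta,
$$

and $u$ is admissible. Moreover, $\gamma\langle q^\circ,u^2\rangle\le\langle Q,u^2\rangle\le2c^2D\le6\epsilon$. Therefore

$$
\max\{\langle q,u^2\rangle,\ \langle p_*,u^2\rangle\}\le\frac{12\epsilon}\gamma=\frac{\xi\eta^2}{100N}. \tag{8}
$$

Write $u=u_1+u_2$, where $u_1=\min\{u,\kappa\}$ and $0\le u_2\le u^2/(4\kappa)$. Then

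$$
\langle f,u\rangle=\langle p-p_*,u\rangle+\langle p_*-b,u_1\rangle+\langle p_*-b,u_2\rangle.
$$

We bound the three terms in turn.

- By (8) and (1), the first is at most $\Delta(p)+\eta\epsilon$.
- The function $-u_1/\eta$ is bounded in absolute value by $\xi/2$, so it is admissible. By (8), it satisfies the premise of (1). Applying (1) to $b$ bounds the second term by $\eta(\Delta(b)+\eta\epsilon)\le3\eta\epsilon$.
- The third is at most $\langle p_*,u^2\rangle/(4\kappa)\le\eta\epsilon$, by (8) and $N\epsilon\ge1$.

Hence $\min\{D,3\epsilon\}\le\Delta(p)+5\eta\epsilon<3\epsilon$, which proves the claim. ∎

## B Proofs and Derivations

We use the Bretagnolle–Huber inequality: $P(E^c)+P'(E)\ge\frac12\exp(-D_{\rm KL}(P\|P'))$ for every event $E$.

### B.1 Proofs of Section 3

**Proof of Theorem 1.** Fix an algorithm. Let $R$ be the value of the max-sup in Definition 1 at $I^\xi$, and fix $t\le n$. Put $\hat q=\frac1t\sum_{s\le t}p_{\theta_s}$ and $q=\mathbb E_{I^\xi}\hat q$. Taking $I'=I^\xi$ gives $\Delta(q)\le2R/t$.

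Let $u$ be admissible with $t\langle q,u^2\rangle\le\xi/100$. Let $I_u$ have Bernoulli returns with mean $\xi+(1-2\xi)(r+u)$, which lies in $[\xi/2,1-\xi/2]$. The Bernoulli divergence satisfies $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. The chain rule then gives

$$
D_{\rm KL}(\mathbb P^t_{I^\xi}\|\mathbb P^t_{I_u})\le\frac3\xi\,t\langle q,u^2\rangle\le\frac1{32}.
$$

So the expected regret on $I_u$ is at most $R$. By Markov's inequality, the event

$$
\max_{p\in\mathcal Q}\,\langle p-\hat q,r+u\rangle\le8R/t \tag{9}
$$

fails with probability at most $1/4$ under $I_u$. By Pinsker's inequality, it fails with probability at most $3/8$ under $I^\xi$.

The function $-\zeta u$ is also admissible and satisfies the same norm bound. Hence some realization of $\hat q$ satisfies (9) for both $u$ and $-\zeta u$. Add the first inequality at $p$ to $1/\zeta$ times the second at $p_*$:

$$
\langle p-p_*,u\rangle-\Delta(p)+(1+1/\zeta)\Delta(\hat q)\le(1+1/\zeta)\frac{8R}t\le\frac{34R}{\xi t}.
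$$

Since $\Delta(\hat q)\ge0$, the mixture $q$ is a $(t,34R/(\xi t))$-certificate. Thus $\Gamma_n\le34R/\xi$. ∎

**Proof of Proposition 1.** Let the two policies be uniform on disjoint sets of $N$ trajectories, where $N$ is a large multiple of $2/\xi$. Returns are deterministic bits. The fraction of ones is $1/2+\xi$ in one set and $1/2$ in the other.

Choose the better set and the positions of the ones uniformly at random. Up to total variation $O(n^2/N)$, the agent then faces a Bernoulli bandit with these two means in unknown order. The two orders are at KL divergence $O(n\xi^2)=O(1)$. By Bretagnolle–Huber, some instance $I$ has expected regret $\Omega(n\xi)=\Omega(1/\xi)$.

To bound $\mathfrak R_n(I^\xi)$, alternate the two policies for $2m$ rounds, with $m=100/\xi$, and then play the better one. For $a\in\{\xi,1-\xi\}$, the bound of squared Hellinger distance by KL gives

$$
|a-a'|\le2\sqrt{\xi\,\mathrm{kl}(a,a')}+\mathrm{kl}(a,a').
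$$

For $t\ge2$, put $j=\min\{\lfloor t/2\rfloor,m\}$. By Jensen's inequality, an alternative allowed at time $t$ moves each value by at most $2\sqrt{\xi/j}+1/j$.

For $t\le2m$, its regret is therefore at most $t(\xi+4\sqrt{\xi/j}+2/j)=O(1)$. For $t>2m$, each value moves by less than $\xi/4$, while the gap in $I^\xi$ is at least $\xi/2$. The order of the policies is preserved, and the regret is $O(m\xi)=O(1)$. ∎

**Proof of Proposition 2.** Approximating $r$ in $L^1(\sum_\theta p_\theta\,d\nu)$ changes the values and the law of the history arbitrarily little. We may therefore assume that $r$ takes values in $\{0,1/m,\dots,1\}$ and depends only on the cells $c_h$ of the pairs $(s_h,a_h)$ in a finite partition. Write $Y=\mathbf 1\{U\le m\,r(\tau)\}$, with $U$ uniform on $\{1,\dots,m\}$.

A *memory* is a tuple $(U,c_0,\dots,c_{h-1})$ with $0\le h<H$. Number the memories $0,\dots,N-1$. Give state $s$ the color $\chi_k(s)=\lfloor ks^{(1)}\rfloor\bmod N$, where $s^{(1)}$ is its first coordinate.

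In the $k$-th MDP, each sampled state is translated along the first axis by a multiple of $1/k$, within its block $[iN/k,(i+1)N/k)$, so that it has a prescribed color:

- the initial state gets the memory $(U)$;
- the successor of $(s,a)$ gets the memory $\chi_k(s)$ extended by the cell of $(s,a)$, or an arbitrary color if that memory is already full.

The reward is zero unless $\chi_k(s)$ contains $H-1$ cells. In that case it equals $Y$, which is then a function of $(s,a)$. This defines an MDP, and its displacements are smaller than $N/k$.

Suppose a state with density $f$ is moved to color $c$. By continuity of translations in $L^1$, its new density is at $L^1$ distance $o(1)$ from $N\mathbf 1\{\chi_k=c\}f$ as $k\to\infty$. Replace the kernels by these surrogates one step at a time, in chronological order. The surrogate factors are at most $N$, so dominated convergence applies to each replacement.

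Thus the law of the history, including the variables $U$, is within $o(1)$ in total variation of the original law multiplied by

$$
\prod_{\text{rounds}}\ \prod_{h<H}N\,\mathbf 1\{\chi_k(s_h)=(U,c_0,\dots,c_{h-1})\}.
$$

For fixed cells and values of $U$, this factor has the form $\Phi(kx)$. Here $x$ lists the first coordinates of all the states, and $\Phi$ is bounded and periodic with mean one. Fejér's lemma states that $\int\Phi(kx)f(x)\,dx\to\int f$ for every integrable $f$.

The states have a joint density, so the probability of each fixed event converges to its original value. This applies to the finitely many possible policy sequences and, for a single episode, to the event $\{Y=1\}$. The claim follows for large $k$. ∎

### B.2 Proofs of Section 4

**Proof of Lemma 1.** Work on the event of Lemma 2, and put $V=-\min_\theta S_\theta$. By (4),

$$
(1-2\eta)M_\theta+A\le\Delta(v_\theta)+V+\eta\epsilon. \tag{10}
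$$

At $\theta^*$, this gives

$$
A\le V+\eta\epsilon. \tag{11}
$$

*(a)* If the trial passes, then $V\le\zeta\epsilon/20$. Inequality (10) first gives $M_\theta\le3\epsilon$, and then

$$
M_\theta\le\Delta(v_\theta)+\zeta\epsilon/20+7\eta\epsilon.
$$

Combine this with (5), (11), and $M'_\theta\le M_\theta/(1+\zeta)$:

$$
\frac\zeta{1+\zeta}\Delta(v_\theta)-\frac{\zeta\epsilon}{10}-15\eta\epsilon\ \le\ \widehat\Delta_\theta\ \le\ \Delta(v_\theta)+7\eta\epsilon.
$$

Both implications follow, since $\zeta\le1/16$ and $\eta\le\zeta/11200$.

*(b)* Take $q^\circ$ and $\gamma$ as in Lemma 3, so that the hypothesis reads $B\ge60\gamma/\eta$. Let $\mathcal E_t=\{q_t>0,\ Bq_t\ge\gamma q^\circ\}$. Split $F=F_1+F_2$, where $F_1$ collects the contributions of $\tau_t\in\mathcal E_t$.

Apply Lemma 3 with $p=v_\theta$, $b=b_t$, and $Q=Bq_t$, noting that $Q\phi(f/Q)=f^2/(Q+f)$. Averaging over $\theta\sim\alpha_t$ and over $t$ gives

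$$
F_1\le(1-\zeta/2)A+5\eta\epsilon.
$$

If $\tau_t\notin\mathcal E_t$, then almost surely $1\le\gamma\sum_\theta a_\theta x_{t,\theta}$. Since $x_{t,\theta}\le z_{t,\theta}+1/4$ and $(z-3/4)_+\le2\phi(z)$, we have

$$
x_{t,\theta}\le\min\{1,x_{t,\theta}\}+2\phi(z_{t,\theta}).
$$

Multiplying by $\omega_t$ and using (3),

$$
\omega_t\mathbf 1\{\tau_t\notin\mathcal E_t\}\le\frac\gamma B\sum_\theta a_\theta\big(5g_{t,\theta}+8\phi(z_{t,\theta})y_t\big).
$$

Inequalities (6) and (10) give $M_\theta\le2F+3\epsilon$. Together with (7), this yields

$$
F_2\le\frac{2\gamma}B\max_\theta\,(5G_\theta+8M_\theta)\le\frac{60\gamma}B(F+\epsilon)\le\eta(F+\epsilon).
$$

Since $A\le2\epsilon$, adding the bounds on $F_1$ and $F_2$ gives $F\le3\epsilon$. Substituting back,

$$
F\le(1-\zeta/2)A+9\eta\epsilon.
$$

Now (6) and (11) imply

$$
V\le F+7\eta\epsilon\le(1-\zeta/2)V+17\eta\epsilon.
$$

Hence $V\le34\eta\epsilon/\zeta\le\zeta\epsilon/20$, and the trial passes. ∎

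### B.3 Proofs of Section 5

**Proof of Theorem 2.** For the analysis, let the algorithm continue past round $n$. With probability at least $1-1/n$, the event of Lemma 1 holds in each of the first $n$ trials. These include every trial that starts by round $n$. The complement contributes at most one to the expected regret, so we work on this event.

*Invariant.* We claim that, at the start of the phase with scale $\epsilon$,

$$
w_\theta\Delta(\theta)\le\epsilon\ \text{ for all }\theta,\qquad
w_\theta\Delta(\theta)\ge\zeta\epsilon/4\ \text{ whenever }w_\theta<1. \tag{12}
$$

This holds initially. It implies $w_{\theta^*}=w_{\bar\theta}=1$, so $v_{\theta^*}=p_*$ and $\Delta(v_\theta)\le2\epsilon$. Lemma 1 therefore applies.

Halving preserves (12) for the policies already diluted. For the others, $v_\theta=p_\theta$. By Lemma 1(a), those newly diluted have gap at least $\zeta\epsilon/4$, and the rest have gap at most $\epsilon/2$. This proves (12) for the next phase. In particular, every mixture executed at scale $\epsilon$ has gap at most $2\epsilon$.

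*Cost of a phase.* Fix $m$, and put $\epsilon_0=(1+\Gamma_m)/(\eta m)$. Consider a phase with $\epsilon\ge\epsilon_0$, and let

$$
N=\Big\lceil\frac{1+\Gamma_m}{\eta\epsilon}\Big\rceil\le m.
$$

Then $\rho_N\le\Gamma_m/N<\eta\epsilon$, so an $(N,\eta\epsilon)$-certificate $q$ exists. Also $1\le N\epsilon\le2(1+\Gamma_m)/\eta$.

Write $(q+p_*)/2=\sum_\theta\lambda_\theta p_\theta$ as a mixture, and put $a_\theta=\lambda_\theta/w_\theta$. Since $p_\theta\le v_\theta/w_\theta$, this mixture is at most $\sum_\theta a_\theta v_\theta$. By (12),

$$
\sum_\theta a_\theta\le1+\frac4{\zeta\epsilon}\sum_\theta\lambda_\theta\Delta(\theta)\le1+\frac{2\eta}\zeta\le2.
$$

By Lemma 1(b), any trial with $B\ge B^*:=144000(1+\Gamma_m)/(\xi\eta^4)$ passes. The values of $B$ used in the phase thus sum to at most $4B^*$. Each trial lasts at most $2B\iota/(\eta^2\epsilon)$ rounds. So the gaps of the mixtures executed in the phase sum to at most

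$$
16B^*\iota/\eta^2\le C\xi^{-13}(1+\Gamma_m)\,\iota.
$$

*Summation.* At most $1+\log_2m$ phases have $\epsilon\ge\epsilon_0$. All later phases together contribute at most $2n\epsilon_0$. Since $\mathbb ER(n)$ is the expected sum of the gaps of the executed mixtures, the first bound follows. The second follows by taking $m=n$ and applying Theorem 1. ∎

**Proof of Corollary 1.** By linearity, it suffices to check (1) on pure policies.

*(a)* Take $q=p_*$, and write $\chi^2_\theta=d_2(p_\theta\|p_*)-1$. By Cauchy–Schwarz,

$$
\langle p_\theta-p_*,u\rangle\le\sqrt{\chi^2_\theta/t}\le\Delta(\theta)+\frac{\chi^2_\theta}{4t\Delta(\theta)}.
$$

*(b)* Suppose $\Lambda(\epsilon)\le t\epsilon$, and let $(m_\theta)$ be a minimizer. Then $\sum_\theta m_\theta\le t$. Define

$$
tq=\sum_\theta m_\theta p_\theta+\Big(t-\sum_\theta m_\theta\Big)p_*,
$$

so that $\Delta(q)\le\epsilon$.

For any probability vector $\lambda$, Cauchy–Schwarz gives $1/(tq)\le\sum_{\theta'}\lambda_{\theta'}^2/(m_{\theta'}p_{\theta'})$. Choose $\lambda_{\theta'}\propto m_{\theta'}/d_2(p_\theta\|p_{\theta'})$ and integrate against $p_\theta^2$:

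$$
\int\frac{p_\theta^2}{tq}\,d\nu\le\big(\max\{\Delta(\theta),\Delta_{\min}\}+\epsilon\big)^2.
$$

Under the premise of (1), it follows that $|\langle p_\theta,u\rangle|\le(\max\{\Delta(\theta),\Delta_{\min}\}+\epsilon)/20$. Applying this to $\theta$ and to $\theta^*$ shows that $q$ is a $(t,\epsilon)$-certificate.

Let $\Gamma'$ be the supremum in the statement. If $t\le n$ and $\epsilon>\Gamma'/t$, then $n\epsilon>\Gamma'$, so $\Lambda(\epsilon)\le\Gamma'<t\epsilon$. Thus $t\rho_t\le\Gamma'$. For the last claim, set each $m_\theta$ equal to the right side of its own constraint. ∎

**Proof of Theorem 3.** *(a)* The variant keeps an *incumbent* policy, initially none. In epoch $j=1,2,\dots$, with $m=2^j$, it does the following.

1. If there is no incumbent, run VERIST for $m$ rounds. Take as incumbent the policy played in a uniformly random one of them.
2. Play the incumbent $\bar\theta$ for $m$ rounds. From these rounds compute
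$$
Z_\theta=\frac1m\sum_t\Big(\min\Big\{\frac{p_\theta(\tau_t)}{p_{\bar\theta}(\tau_t)},\,m^{1/8}\Big\}-1\Big)(1-Y_t).
$$
3. Keep the incumbent if $Z_\theta\ge m^{-1/8}$ for all $\theta\ne\bar\theta$. Otherwise discard it.

By Hoeffding's inequality, a one-sided deviation of $Z_\theta$ by $m^{-1/8}$ has probability at most $e^{-2\sqrt m}$. Also $\mathbb EZ_\theta\le\Delta(\theta)-\Delta(\bar\theta)$. A suboptimal incumbent is therefore kept with probability at most $e^{-2\sqrt m}$, so inherited incumbents contribute $O(1)$ regret in total.

An epoch that starts without an incumbent costs, in expectation, twice the regret of VERIST over $m$ rounds. Every epoch begun by round $n\ge2$ has $m\le n$. Summing Theorem 2 over these epochs gives the first claim.

Now assume $J^+(\theta)<J^*$ for all $\theta\ne\theta^*$. Since $J\le J^+$, this implies $\Delta_{\min}>0$. When $\bar\theta=\theta^*$, monotone convergence gives $\mathbb EZ_\theta\uparrow J^*-J^+(\theta)>0$. So, for large $m$, this incumbent is discarded with probability at most $Ke^{-2\sqrt m}$.

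By Theorem 2 and Corollary 1(b), a new incumbent is suboptimal with probability at most $1/4$ for large $m$. Let $u_j$ be the probability that epoch $j$ starts without an incumbent. For large $j$,

$$
u_{j+1}\le u_j/4+e^{-\sqrt{2m}}+Ke^{-2\sqrt m},
$$

where the middle term accounts for an inherited suboptimal incumbent. Hence $\sum_j2^ju_j<\infty$, and the expected regret is bounded.

*(b)* Choose $0<\beta<J^+(\theta)-J^*$. Define $I'$ by replacing the return with one, with probability $1-\beta$, on $\{p_*=0\}$. The value of $\theta^*$ is unchanged, and that of $\theta$ is at least $J^+(\theta)-\beta>J^*$.

Plays of $\theta^*$ contribute no KL divergence, and any other play contributes at most $\log(1/\beta)$. Hence

$$
D_{\rm KL}(\mathbb P_I^n\|\mathbb P_{I'}^n)\le\log(1/\beta)\,\mathbb E_IR(n)/\Delta_{\min}.
$$

Let $E$ be the event that $\theta^*$ is played at least $n/2$ times. The regret assumption gives $\mathbb P_I(E^c)+\mathbb P_{I'}(E)=O(n^{-c})$. By Bretagnolle–Huber, the divergence is at least $c\log n-O(1)$. ∎

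**Proof of Corollary 2.** Put $\beta=\xi/(400n)$. Choose a grid such that every $p_\theta$ is within $\beta$ of a grid policy in $L^1(\nu)$. It can be taken with $\log K\le Cd\log(Ln/\xi)$. The best grid policy $p'$ has $\Delta(p')\le\beta$.

For $2\le t\le n$, let $q$ be a $(\lfloor t/2\rfloor,\rho)$-certificate for $\Theta$, and round its policies to obtain a grid mixture $q'$. Then $\Delta(q')\le\rho+\beta$.

Admissible functions satisfy $u^2\le2$. So $t\langle q',u^2\rangle\le\xi/100$ implies $\lfloor t/2\rfloor\langle q,u^2\rangle\le\xi/100$. Apply (1) to $(p,u)$ and to $(p',-\zeta u)$:

$$
\langle p-p',u\rangle\le\Delta(p)-\Delta(p')+(1+1/\zeta)(\rho+\beta).
$$

Thus $q'$ is a $\big(t,(1+1/\zeta)(\rho+\beta)\big)$-certificate for the grid. Since $\rho_1\le2$ always, the verification cost of the grid is at most $C(1+\Gamma_n)/\xi$. Apply Theorem 2 and add the discretization loss $n\beta\le1$. ∎
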